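# Block size and the limits of identification from equality constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of interference often assume that effects are equal across the subjects of a block. Zhang, Cinelli, Chen and Pearl (2021) showed how such equality constraints help identification in a given linear model. We ask whether a criterion can settle identification for all block sizes at once. We consider acyclic linear models in which subjects of the same type share all their parameters, and the covariance matrix is known for one block composition, with at least two subjects of each type. If the instruments are unconfounded with each other and with their ancestors, and all other variables are pairwise confounded, then the size of a type matters only through whether it equals two. In general, the sets of compositions at which a direct effect has a rational identifying formula are exactly those defined by Boolean combinations of integer polynomial equations. Each such set is realized by a model whose identifying equations are linear and leave the effect unrestricted at all other compositions. Consequently, with nine types of subjects, it is undecidable whether an effect is identified at every composition, or at some composition.

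## 1 Introduction

Equality constraints usually come from a symmetry. A researcher who studies households may assume that each child responds to a sibling's treatment in the same way. This single assumption yields a different causal graph, with a different list of equalities, for each number of children and adults.

Zhang et al. (2021) extended generalized instrumental sets (Brito and Pearl, 2002) to use such equalities, and applied the extension to a block of three subjects. Their criterion certifies that a linear system has full rank by matching its equations to edges. They conjectured that this idea carries over to most methods based on linear equations, and called for a systematic algorithmic treatment of equality constraints.

For any one block, identification is decidable by quantifier elimination. For interference, however, one would like a criterion that reads the assumptions once and says which blocks identify the effect. It is plausible that only small blocks are exceptional, since a factor depending on block size can often be absorbed into an unknown coefficient.

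In this paper, we determine how far this intuition holds for acyclic linear models with exchangeable subjects, using data from a single block composition. It is correct when the instruments are unconfounded with each other and with their ancestors, and all other variables are pairwise confounded (Theorem 1). Once some pairs of outcomes are unconfounded, any Boolean combination of polynomial equations in the sizes can be the exact condition for identification (Theorem 2). For identification by rational formulas, no other conditions occur (Theorem 3). It follows that, with nine types of subjects, no sound and checkable criterion recognizes all effects that are identified at every composition. This holds even for models whose identifying equations are all linear.

Proofs are in the appendix.

## 2 Preliminaries

**Linear Structural Causal Models.** A linear model on an acyclic mixed graph is a system $X=\Lambda^TX+\epsilon$. The errors are centered Gaussian with positive definite covariance matrix $\Omega$. The entry $\lambda_{rs}$ of $\Lambda$ vanishes unless $r\to s$, and the off-diagonal entry $\omega_{rs}$ of $\Omega$ vanishes unless $r\leftrightarrow s$. Two nodes are *confounded* if a bidirected edge joins them. The observed covariance matrix is
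$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$

**Sets of Compositions.** Let $\mathcal N=\{2,3,\dots\}^k$. A *composition* $n\in\mathcal N$ describes a block with $n_i$ subjects of type $i$. A subset of $\mathcal N$ is *constructible* if it is defined by a finite Boolean combination of equations $P(n)=0$ with $P\in\mathbb Z[n_1,\dots,n_k]$. It is *semialgebraic* if inequalities $P(n)>0$ are also allowed. For $k=1$, both classes consist of the finite and cofinite sets.

**Hilbert's Tenth Problem.** No algorithm decides whether an integer polynomial in nine unknowns has a zero in the nonnegative integers. This theorem is due to Matiyasevich, and a proof appears in Jones (1982). The same is true for eleven unknowns ranging over all integers (Sun, 2021).

## 3 Motivating Examples and Related Work

### 3.1 Pairs and Larger Blocks

Suppose each subject has a randomized incentive $z$, a treatment $x$ and an outcome $y$, and all treatments and outcomes are confounded. A subject's treatment responds to the incentives of the others. A subject's outcome responds to their own incentive and to the treatments of the others.

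In a pair, the only incentive that moves the partner's treatment is the subject's own, which is not a valid instrument. A third subject supplies a valid one.

The role of group size and network structure is well studied for the linear-in-means model (Lee, 2007; Bramoullé et al., 2009; Davezies et al., 2009). That work treats a specific model with feedback, often using variation in group size. We instead consider all acyclic diagrams, at one composition at a time.

### 3.2 Counting Subjects

Let a block-level exposure $c$ affect each of $n$ treatments with coefficient $\gamma$. Let each treatment affect a block-level mediator $m$ with coefficient $\mu$. The effect of $c$ on $m$ is $n\gamma\mu$, and the part passing through one subject is $\gamma\mu$. If both quantities enter the identifying equations, no change of parameters removes their ratio $n$. Our construction is built on this observation.

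### 3.3 Algorithms for a Fixed Graph

Identification in a fixed graph can be decided by computer algebra (García-Puente et al., 2010; Hollering et al., 2026). Dörfler et al. (2024) give a polynomial-space algorithm, and prove $\forall\mathbb R$-hardness when a numerical covariance matrix is part of the input. We borrow their device of encoding elementary equations by missing bidirected edges between childless nodes. Their reduction chooses the entries of $\Sigma$, whereas ours must work for almost all parameters.

Boege et al. (2024) study equal coefficients in unconfounded models, and Ejaz and Bareinboim (2026) give identification conditions for relational causal models. We know of no earlier characterization of how identification can depend on block composition.

## 4 Problem Setup

We describe the interference diagrams (Ogburn and VanderWeele, 2014) for all compositions by one finite object.

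**Definition 1** (Template). *A template $T$ with $k$ types has variables $V=V_0\sqcup V_1\sqcup\dots\sqcup V_k$ and directed and bidirected edges. An edge with both endpoints in the same $V_i$, $i\ge1$, is labeled* own *or* peer*, and both versions may be present. There are no directed cycles, and the only loops allowed are bidirected peer edges.*

For $n\in\mathcal N$, the graph $G(n)$ has one node for each block-level variable in $V_0$, and nodes $r^1,\dots,r^{n_i}$ for each $r\in V_i$. An edge of $T$ from $r$ to $s$ is copied as follows:

- an own edge joins $r^j$ to $s^j$ for every $j$;
- a peer edge joins $r^j$ to $s^l$ for all $j\ne l$;
- an unlabeled edge joins every copy of $r$ to every copy of $s$.

The constraints $C(n)$ require that copies of an edge have equal coefficients and that copies of a variable have equal error variances. Different edges of $T$ are never tied to each other. The parameters $\theta$ thus range over a nonempty open set $\Theta_n\subseteq\mathbb R^\ell$, with one coordinate for each edge and each variable of $T$. We write $\Sigma_n(\theta)$ for the covariance matrix.

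**Definition 2** (Identification at a Composition). *For a directed edge $e$ of $T$, let*
$$F_n(\theta)=\{\theta'_e:\ \theta'\in\Theta_n,\ \Sigma_n(\theta')=\Sigma_n(\theta)\}.$$
*At the composition $n$, the edge $e$ is*

1. identified *if $F_n(\theta)=\{\theta_e\}$ for almost every $\theta\in\Theta_n$;*
2. rationally identified *if $\theta_e$ lies in the subfield of $\mathbb R(\theta)$ generated over $\mathbb R$ by the entries of $\Sigma_n(\theta)$;*
3. free *if $F_n(\theta)=\mathbb R$ for almost every $\theta\in\Theta_n$.*

The first notion is the almost-everywhere $C$-identifiability of Zhang et al. (2021), applied to $G(n)$ and $C(n)$. The second implies the first, and the third excludes it.

Two conventions have no effect on these notions. Replacing sums over peers by averages only rescales free coefficients. Standardizing the variables rescales all copies of a variable by the same observed factor. For standardized variables, the equalities between error variances follow from those between edges.

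## 5 Reducing Identification to Linear Constraints

Our positive result and our construction both use the following class.

**Definition 3** (Split Template). *A template is* split *if $V=Z\sqcup Y$, where no bidirected edge has both endpoints in $Z$ or joins a variable of $Z$ to one of its ancestors. It is* saturated *if, in addition, every two distinct $Y$-nodes of $G(n)$ are confounded.*

We call the variables of $Z$ instruments. An instrument may be confounded with some variables of $Y$, and may affect them directly.

Fix $\theta\in\Theta_n$. Let $\lambda'$ be alternative coefficients for the directed edges of $T$, with matrix $\Lambda'$ on $G(n)$. Call $\lambda'$ *compatible* if it extends to some $\theta'\in\Theta_n$ with $\Sigma_n(\theta')=\Sigma_n(\theta)$. The residual of a node $w$ under $\lambda'$ is $\epsilon_w+D_w$, where
$$D_w=\sum_r(\Lambda_{rw}-\Lambda'_{rw})X_r .$$
The next lemma adapts the usual description of compatible coefficients (Foygel et al., 2012).

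**Lemma 1.** *In a split template, $\lambda'$ is compatible if and only if*
$$D_z=0\quad\text{for every $Z$-node }z,\tag{1}$$
$$\operatorname{Cov}(\epsilon_z,D_y)=0\quad\text{for every unconfounded pair of a $Z$-node $z$ and a $Y$-node }y,\tag{2}$$
$$\operatorname{Cov}(\epsilon_y+D_y,\ \epsilon_{y'}+D_{y'})=0\quad\text{for all unconfounded $Y$-nodes }y\ne y'.\tag{3}$$

Only (3) can be nonlinear in $\lambda'$. We say that a split template has *linear equations* if, for each pair in (3), the parents of $y$ are uncorrelated with the parents of $y'$ for all $\theta$.

**Lemma 2.** *If a split template has linear equations, then (1)–(3) is a linear system in $\lambda'$ with coefficients rational in $\Sigma$. At each composition, every directed edge is then either rationally identified or free.*

For these templates, graph-induced linear constraints, in the sense of Zhang et al. (2021), carry all the information about the direct effects. In a saturated template, condition (3) is empty, and block size has almost no influence.

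**Theorem 1.** *Let $e$ be a directed edge into $y$ in a saturated split template. If $y\in V_0$, then $e$ is identified at all compositions or at none. If $y\in V_i$ with $i\ge1$, then identification of $e$ depends only on whether $n_i=2$ or $n_i\geq 3$.*

It therefore suffices to examine the compositions $(2,\dots,2)$ and $(3,\dots,3)$. The reason is that, after separating block means from deviations, each parameter occurs at most twice in the equations for $y$. Terms of a determinant can then cancel only through an equality between two powers of $n_i-1$.

## 6 Encoding Polynomials in Block Sizes

Unconfounded pairs of outcomes couple the equations of different nodes, so a parameter can be reused any number of times. We use this to simulate the following systems.

**Definition 4** (Elementary System). *An elementary system is a finite set of equations of the forms*
$$s=s'+s''\qquad\text{and}\qquad s=n_i\,s'$$
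*in real unknowns, which need not be distinct. An unknown is* pinned *at $n$ if it is zero in every solution.*

We build a split template $T_L$ from an elementary system $L$.

**Instruments.** Let $Z=\{p,c,a,b\}\cup\{x_i,m_i:1\le i\le k\}$, where $x_i\in V_i$ and the other variables lie in $V_0$. The edges within $Z$ are
$$c\to a,\qquad c\to b,\qquad c\to x_i\to m_i\quad(1\le i\le k).$$
The set $Y$ consists of childless variables, called wires and gates.

**Wires.** A wire $u\in V_0$ has a *color* $h\in\{c,a,b,m_1,\dots,m_k\}$. Its edges with $Z$ are $p\to u$, $p\leftrightarrow u$ and $h\leftrightarrow u$.

**Gates.** Table 1 lists the kinds of gates. For each of its ports, a gate is *linked* to exactly one wire of that color. The last column gives the relation that the gate will impose on the values of these wires.

| Gate | Lies in | Parents | Ports | Relation |
|---|---|---|---|---|
| $\mathrm{Sum}$ | $V_0$ | $a,\ b$ | $a,b,c$ | $\nu_c=\nu_a+\nu_b$ |
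| $\mathrm{Copy}_a$ | $V_0$ | $a$ | $a,c$ | $\nu_c=\nu_a$ |
| $\mathrm{Copy}_b$ | $V_0$ | $b$ | $b,c$ | $\nu_c=\nu_b$ |
| $\mathrm{Count}_i$ | $V_0$ | $m_i$ | $m_i,c$ | $\nu_c=n_i\nu_{m_i}$ |
| $\mathrm{Copy}_{m_i}$ | $V_i$ | $m_i$, and $x_i$ by a peer edge | $m_i,c$ | $\nu_c=\nu_{m_i}$ |

Table 1: The gates of the construction.

**Confounding.** All bidirected edges between gates and $Z$ are present, except the peer edge between $x_i$ and each $\mathrm{Copy}_{m_i}$ gate. All bidirected edges within $Y$ are present, including peer loops, except those between a gate and a wire linked to it.

**Assembly.** Each unknown $s$ of $L$ receives a wire $u_s$ of color $c$.

- For an equation $s=s'+s''$, add new wires $u$ and $u'$ of colors $a$ and $b$. Add a $\mathrm{Copy}_a$ gate linked to $u$ and $u_{s'}$, a $\mathrm{Copy}_b$ gate linked to $u'$ and $u_{s''}$, and a $\mathrm{Sum}$ gate linked to $u$, $u'$ and $u_s$.
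- For an equation $s=n_is'$, add a new wire $u$ of color $m_i$. Add a $\mathrm{Copy}_{m_i}$ gate linked to $u$ and $u_{s'}$, and a $\mathrm{Count}_i$ gate linked to $u$ and $u_s$.

**Lemma 3.** *The template $T_L$ is split and has linear equations. Let $e$ be the edge $p\to u_s$. For every $n\in\mathcal N$ and every $\theta\in\Theta_n$ with nonzero coordinates,*
$$F_n(\theta)=\{\theta_e+\omega_{cu_s}\,\xi:\ \xi\text{ is the value of $s$ in a solution of $L$ at }n\}.$$

Every gate and wire introduces new generic parameters, which might be expected to prevent exact cancellation. They do not, because they contribute only one scale factor per gate and one per wire. The remaining coefficients belong to $Z$ and are shared by all gates.

**Lemma 4.** *From a description of a constructible set $S\subseteq\mathcal N$, one can compute an elementary system with an unknown that is pinned exactly at the compositions in $S$.*

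Together, these lemmas give our main result.

**Theorem 2.** *For every constructible set $S\subseteq\mathcal N$, one can compute a split template with linear equations and a directed edge $e$ such that*

1. *$e$ is rationally identified at every $n\in S$, and*
2. *$e$ is free at every $n\in\mathcal N\setminus S$.*

*The template has $2k+4$ instruments, and all its other variables are childless. Each variable has at most two parents in the template, and directed paths have at most three edges.*

For rational identification, no template can do more.

**Theorem 3.** *For every template and directed edge $e$, the compositions at which $e$ is rationally identified form a constructible set. Those at which $e$ is identified form a semialgebraic set. Descriptions of both sets are computable.*

Thus the possible sets of rational identification are exactly the constructible sets. With one type of subject, the possible sets of identification are exactly the finite and cofinite sets, under either notion.

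**Corollary 1.** *The following questions are undecidable, even for split templates with linear equations:*

1. *with nine types, whether $e$ is identified at every composition;*
2. *with nine types, whether $e$ is identified at some composition;*
3. *with twelve types, whether $e$ is identified whenever all $n_i$ are sufficiently large.*

*The positive instances of the first question are not recursively enumerable. With one type, all three questions are decidable for arbitrary templates.*

A graphical criterion offers certificates that can be checked by an algorithm, so the instances it accepts are recursively enumerable. Every sound criterion therefore misses some effect that is identified, by linear equations, at every composition.

## 7 Case Studies

### 7.1 Pairs and Larger Blocks

The example of Section 3.1 is a saturated split template with $Z=\{z\}$. It has a peer edge $z\to x$ with coefficient $\gamma$, an own edge $z\to y$, and a peer edge $x\to y$. Write $D_{y^1}=d_1X_{z^1}+d_2\sum_{l\ne1}X_{x^l}$. Condition (2) for $z^1$ and $z^2$ gives
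$$d_1+(n-1)\gamma d_2=0,\qquad (n-2)\gamma d_2=0.$$
The spillover $x\to y$ is free for $n=2$ and identified for $n\ge3$. The exception in Theorem 1 is therefore necessary.

### 7.2 Matching Equations to Edges

Take one type and the elementary system
$$s'=s+s,\qquad s''=s'+s,\qquad s''=n\,s.$$
Its template has six instruments, eight wires and eight gates. The effect $p\to u_s$ is identified for every block size except three, where it is free.

There are 19 directed template edges into $Y$. There are also 19 distinct nontrivial equations on them, namely 18 links and one instance of (2). The proof of Lemma 3 shows that this square system is nonsingular for $n\ne3$, so its equations can be matched to distinct edges that occur in them. The proof also shows that the pattern of nonzero coefficients does not depend on $n$. The same matching therefore exists at $n=3$, where the system is singular.

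This does not conflict with Theorem 1 of Zhang et al. (2021), which concerns edges into one node. It limits their conjectured extension, since matching cannot certify full rank for graph-induced linear constraints in general.

### 7.3 A Single Informative Block Size

For an integer $N\ge2$, the equation $s=(n-N)t$ pins $s$ exactly when $n=N$. By repeated doubling, it can be written with $O(\log N)$ elementary equations. Hence a template with one type and $O(\log N)$ variables identifies an effect in blocks of size $N$ and leaves it free at every other size.

With nine types, the smallest identifying block, when one exists, has no computable bound in terms of the template. Such a bound would decide the second question of Corollary 1.

## 8 Conclusion

In acyclic linear models, equality of effects across subjects is enough to make identification depend on arbitrary polynomial equations in the block composition. Saturated split templates avoid this behavior, but removing confounding between some childless outcomes produces all of it. A complete criterion that covers every composition must therefore restrict the diagrams or the number of types.

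We leave three questions open. The first is decidability for two to eight types. The second is whether, for $k\ge2$, almost-everywhere identification can hold on a semialgebraic set that is not constructible. The third concerns designs that pool several compositions under common coefficients, which our results do not cover.

## Appendix: Proofs

Throughout, a *symmetry* is a permutation of the subjects within each type. The matrices $\Lambda$, $\Omega$ and $\Sigma$ are invariant under symmetries.

### A.1 Proof of Lemma 1

The only error covariance matrix that reproduces $\Sigma$ together with $\Lambda'$ is
$$\Omega'=(I-\Lambda')^T\Sigma(I-\Lambda').$$
This is the covariance matrix of the residuals $\epsilon_w+D_w$. It is positive definite and invariant under symmetries. The copies of a variable form one orbit, as do the copies of a bidirected edge, so $\Omega'$ satisfies the equalities in $C(n)$. Hence $\lambda'$ is compatible exactly when the residuals of all distinct unconfounded nodes are uncorrelated.

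In every model on $G(n)$, the error of a $Z$-node is uncorrelated with the errors of its ancestors, and hence with its parents. Its incoming coefficients are therefore the coefficients of its regression on its parents, which $\Sigma$ determines. So (1) is necessary. Given (1), the conditions for pairs of $Z$-nodes hold automatically, and the remaining conditions are (2) and (3). ∎

### A.2 Proof of Lemma 2

Condition (1) sets the coefficients into $Z$ equal to regression coefficients. Condition (2) is equivalent to
$$\operatorname{Cov}\Big(\epsilon_z,\ X_y-\sum_r\Lambda'_{ry}X_r\Big)=0,$$
where $\epsilon_z$ is a regression residual. In (3), the quadratic terms are $\Lambda'_{ry}\Lambda'_{sy'}\Sigma_{rs}$, which vanish by assumption.

We obtain a system $A\lambda'=\mathbf b$ over the field $K$ generated by the entries of $\Sigma_n(\theta)$. The true coefficients solve it. If the coordinate vector of $e$ lies in the row space of $A$ over $K$, then $\theta_e\in K$. Otherwise $A$ has a kernel vector over $K$ whose $e$-coordinate is $1$. This vector is defined for almost every $\theta$, so $e$ is free. ∎

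### A.3 Proof of Theorem 1

Edges into $Z$ are always identified, so let $y\in Y$.

*Step 1: reduction to a rank.* Condition (3) is empty. The instances of (2) for different variables of $Y$ involve disjoint unknowns, and those for different copies of $y$ agree by symmetry. It suffices to consider one copy $y^*$.

Let $W$ be the space of vectors indexed by nodes that are invariant under the symmetries fixing $y^*$. If $y\in V_i$ with $i\geq1$, call the variables of $V_i$ *double*. Call all other variables *single*. A vector in $W$ has one value at each single variable. At each double variable it has an own value and a peer value.

Let $d$ be the column of $\Lambda-\Lambda'$ indexed by $y^*$. It ranges over the vectors in $W$ whose values corresponding to absent edges into $y$ are zero. Put $v=(I-\Lambda)^{-1}d\in W$. Then $D_{y^*}=v^T\epsilon$, and (2) reads $(\Omega v)_z=0$. The system thus has the following form:

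> Specified values of $(I-\Lambda)v$ vanish, and specified values of $\Omega v$ at variables of $Z$ vanish.

Adding the requirement that the value of $d$ at $e$ vanish gives another system of this form. The edge $e$ is identified exactly when the two systems have the same generic rank. We show that the generic rank of any such system depends on $n$ only as stated.

*Step 2: means and deviations.* If there are double variables, put $q=n_i-1$. At a double variable $r$, write the own value as $v_r^++qv_r^-$ and the peer value as $v_r^+-v_r^-$. At a single variable, write the value as $v_r^+$. In both cases $v^+_r$ is the mean over the copies of $r$.

In these coordinates, the restrictions of $\Lambda$ and $\Omega$ to $W$ consist of cells of size at most $2\times2$, indexed by pairs of variables. For two double variables with own coefficient $\alpha$ and peer coefficient $\beta$, the cell is $\operatorname{diag}(\alpha+q\beta,\ \alpha-\beta)$. Every other cell has only a $(+,+)$ entry. That entry is a nonzero linear form in the parameters of the cell, if there are any.

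After an invertible linear change of parameters, each nonzero cell is therefore one of
$$\operatorname{diag}(t,t),\qquad \operatorname{diag}(qt,-t),\qquad \operatorname{diag}(t,t'),\qquad\text{a single }(+,+)\text{ entry }t,$$
where $t,t'$ are indeterminates. Which form occurs does not depend on $n$.

A *row group* consists of the rows of $I-\Lambda$ at one variable, or the rows of $\Omega$ at one variable of $Z$. A *column group* consists of the columns at one variable. No bidirected edge lies within $Z$, so each indeterminate occurs in only one cell of the row groups.

The diagonal cells of $I-\Lambda$ are identity matrices. Multiply each of its row groups by a new indeterminate, and absorb this factor, with the minus sign, into the other indeterminates of the group. This preserves generic rank and puts the diagonal cells in the above form too.

Let $M$ be the resulting matrix of the system. Up to invertible row operations, each row group contributes to $M$ no row, all its rows, or one combination of its two rows, with weights $(1,q)$ or $(1,-1)$. Since the cells are diagonal, every nonzero entry of $M$ has the form $\pm q^jt$. Its position, sign, exponent and indeterminate do not depend on $n$. So the generic rank depends only on $q$, and it is constant if $y\in V_0$.

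*Step 3: coefficients of minors.* We use a decomposition into paths and cycles, like that used for generic partitioned matrices by Hirai and Iwamasa (2022).

Fix a square submatrix of $M$. Fix a monomial $\pi$ in the indeterminates that occurs in some term of the expansion of its determinant. Form a bipartite multigraph $H$ on the row groups and column groups that meet the submatrix. For each factor of $\pi$, counted with multiplicity, $H$ has an edge joining the two groups of the cell containing that factor. The degree of a group is its number of rows or columns in the submatrix, which is at most two.

Different components of $H$ use disjoint rows and columns. Hence the coefficient of $\pi$ is, up to sign, the product of the corresponding coefficients for the components.

Consider a contributing term for one component. Label each edge $+$ or $-$ according to the column of its entry. The labels determine the entries. Two edges at a column group have opposite labels. Two edges at a row group also have opposite labels, because the group then contributes both its rows and the cells are diagonal. One label therefore determines all labels in the component, so there are at most two terms.

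The coefficient of $\pi$ is thus a product of factors $\pm q^j$ and $\pm q^j\pm q^{j'}$. Such a factor vanishes at an integer $q\ge2$ only if it vanishes identically. Hence the same minors are nonzero for all $q\ge2$. ∎

### A.4 Proof of Lemma 3

There are no bidirected edges within $Z$, and all ancestors of $Z$ lie in $Z$. So $T_L$ is split. An unconfounded pair of $Y$-nodes consists of a gate node and a linked wire. The only parent of the wire is $p$, which is uncorrelated with all other $Z$-nodes and is not a parent of any gate. So $T_L$ has linear equations.

We now solve (2) and (3).

*Wires.* For a wire $u$ we have $D_u=d_u\epsilon_p$, where $d_u=\lambda_{pu}-\lambda'_{pu}$. Since $p\leftrightarrow u$, condition (2) at $u$ holds for every $d_u$. Put
$$\kappa_c=1,\qquad\kappa_a=\lambda_{ca},\qquad\kappa_b=\lambda_{cb},\qquad\kappa_{m_i}=\lambda_{cx_i}\lambda_{x_im_i}.$$
Define the *value* of a wire $u$ of color $h$ by
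$$\nu(u)=-\kappa_h\,d_u/\omega_{hu}.$$
This is an invertible change of unknowns.

*Links.* For a gate node $y$, the variable $D_y$ is a linear combination of the errors of $Z$-nodes other than $p$. Write $[D_y]_h$ for the coefficient of $\epsilon_h$. Let $u$ be a linked wire of color $h$. Among these errors, only $\epsilon_h$ is correlated with $\epsilon_u$, and none is correlated with $\epsilon_p$. Condition (3) becomes $d_u\omega_{py}+[D_y]_h\,\omega_{hu}=0$, that is,
$$\omega_{py}\,\nu(u)=\kappa_h[D_y]_h.\tag{4}$$
The nonzero factor $\omega_{py}$ is the same for all ports of the gate.

*Gates.* The unknowns of a gate occur only in its own links and its own instances of (2), so we can eliminate them one gate at a time. We claim that, subject to (2), the vector $(\kappa_h[D_y]_h)_h$ indexed by the ports ranges over exactly the subspace in Table 1. Condition (2) is empty for all gates except $\mathrm{Copy}_{m_i}$.

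For $\mathrm{Sum}$, we have
$$D_y=d\,X_a+d'X_b=d\,\epsilon_a+d'\epsilon_b+(\kappa_ad+\kappa_bd')\epsilon_c.$$
The vector at the ports $(a,b,c)$ is $(\kappa_ad,\ \kappa_bd',\ \kappa_ad+\kappa_bd')$, with $d,d'$ arbitrary. Setting $d'=0$ or $d=0$ gives the claim for $\mathrm{Copy}_a$ or $\mathrm{Copy}_b$.

For the other two gates, write $\mu=\lambda_{x_im_i}$. For $\mathrm{Count}_i$,
$$D_y=d\,X_{m_i}=d\Big(\epsilon_{m_i}+\mu\sum_l\epsilon_{x_i^l}+n_i\kappa_{m_i}\epsilon_c\Big).$$
The vector at the ports $(m_i,c)$ is $\kappa_{m_i}d\cdot(1,n_i)$.

For the $j$th copy of a $\mathrm{Copy}_{m_i}$ gate,
$$D_{y^j}=d\,X_{m_i}+d'\sum_{l\ne j}X_{x_i^l}.$$
The $Z$-nodes unconfounded with $y^j$ are the $x_i^l$ with $l\ne j$. There is at least one, since $n_i\geq2$. For each of them, (2) is equivalent to $\mu d+d'=0$. Then
$$D_{y^j}=d\big(\epsilon_{m_i}+\mu\,\epsilon_{x_i^j}+\kappa_{m_i}\epsilon_c\big),$$
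so the vector at the ports $(m_i,c)$ is $\kappa_{m_i}d\cdot(1,1)$ for every $j$. This proves the claim.

*Assembly.* By (4), an assignment of wire values extends to a compatible $\lambda'$ exactly when it satisfies the relation of every gate. The formulas above show that the extension is unique. Eliminating the wires of colors $a$, $b$ and $m_i$ leaves precisely the equations of $L$ on the values $\nu(u_s)$. Finally,
$$\theta'_e=\theta_e-d_{u_s}=\theta_e+\omega_{cu_s}\nu(u_s),$$
which proves the lemma.

For Section 7.2, we also record the coefficients before elimination. In the link between $y$ and a wire $u$ of color $h$, the unknown $d_u$ has coefficient $\omega_{py}$. The unknown of an edge into the gate has coefficient $\omega_{hu}\sum_r[X_r]_h$, summed over the parent nodes $r$ of $y$ along that edge. This is either zero for all $n$, or a monomial in $\theta$ times $1$, $n_i$ or $n_i-1$. The equation $\mu d+d'=0$ does not involve $n$. So the pattern of nonzero coefficients is the same throughout $\mathcal N$. ∎

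### A.5 Proofs of Lemma 4 and Theorem 2

The equation $o=o+o$ forces $o=0$, after which $t=t'+o$ expresses $t=t'$. One elementary equation introduces a new unknown equal to $t+t'$, $t-t'$ or $n_it$. Hence any homogeneous linear equation with coefficients in $\mathbb Z[n_1,\dots,n_k]$ can be imposed using auxiliary unknowns. In a homogeneous linear system, an unknown that is not pinned takes every real value.

Write $S$ using unions and intersections of sets $\{P\ne0\}$ and $\{P=0\}$, and proceed by induction.

- The equation $P(n)s=0$ pins $s$ exactly when $P(n)\ne0$.
- The equation $s=P(n)t$, with $t$ new, pins $s$ exactly when $P(n)=0$.
- Suppose systems on disjoint unknowns pin $s_1$ exactly on $S_1$ and $s_2$ exactly on $S_2$. Take their union and a new unknown $s$. Adding $s=s_1+s_2$ pins $s$ exactly on $S_1\cap S_2$. Adding instead $s=s_1$ and $s=s_2$ pins $s$ exactly on $S_1\cup S_2$.

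This proves Lemma 4.

For Theorem 2, apply Lemma 3 to the resulting system. The edge $p\to u_s$ is identified on $S$ and free outside $S$. By Lemma 2, it is rationally identified on $S$. The structural claims follow from the definition of $T_L$. ∎

### A.6 Proof of Theorem 3

*A uniform parametrization.* Consider a matrix indexed by nodes and invariant under symmetries. Its submatrix on the copies of $r$ and $s$ has the form $\alpha_{rs}I+\beta_{rs}J$, where $J$ is an all-ones matrix. The first term is absent unless $r$ and $s$ lie in the same $V_i$ with $i\geq1$. Since $n_i\ge2$, the coordinates $(\alpha,\beta)$ and the entries determine each other linearly.

The coordinates of a product are integer polynomials in $n$ and the coordinates of the factors. Also $(I-\Lambda)^{-1}=\sum_{j<|V|}\Lambda^j$. Hence the coordinates of $\Sigma_n(\theta)$ are given by one computable integer polynomial map $\sigma(n,\theta)$.

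*Rational identification.* For $n\in\mathbb C^k$, let
$$B_n=\{\theta\in\mathbb C^\ell:\ \exists\,\theta'\in\mathbb C^\ell\text{ with }\sigma(n,\theta')=\sigma(n,\theta)\text{ and }\theta'_e\ne\theta_e\}.$$
We claim that, for $n\in\mathcal N$, the edge $e$ is rationally identified exactly when $B_n$ is not Zariski dense.

Suppose $g(\sigma)\theta_e=f(\sigma)$ for polynomials $f,g$ with $g(\sigma)\not\equiv0$. Then $B_n$ lies in the zero set of $g(\sigma)$.

Conversely, suppose $B_n$ is not dense. Then $\theta_e$ is constant on the fibers of $\sigma(n,\cdot)$ restricted to a dense open set. In characteristic zero, a regular function that is constant on the fibers of a dominant morphism of irreducible varieties is the pullback of a rational function (Borel, 1991, §AG.18). This gives an identity $g(\sigma)\theta_e=f(\sigma)$ with complex coefficients and $g(\sigma)\not\equiv0$. Taking real or imaginary parts of the coefficients gives a real identity of the same kind. This proves the claim.

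By quantifier elimination, $B_n$ is a constructible subset of $\mathbb C^\ell$. Such a set is dense exactly when some $\ell+1$ translates of it cover $\mathbb C^\ell$. Indeed, finitely many translates of a non-dense set cannot cover. The complement of a dense constructible set lies in a hypersurface, and $\ell+1$ generic translates of a hypersurface have empty intersection.

Density of $B_n$ is therefore a first-order condition on $n$ with integer coefficients. Effective quantifier elimination over $\mathbb C$ turns it into a Boolean combination of integer polynomial equations.

*Identification.* Decompose vectors orthogonally into means and deviations within each variable. This shows that $\Omega$ is positive definite exactly when the following matrices are:

- $(\alpha_{rs})_{r,s\in V_i}$ for each $i\ge1$, where $\alpha$ denotes the coordinates of $\Omega$;
- $(\mathbf 1_r^T\Omega\,\mathbf 1_s)_{r,s\in V}$, where $\mathbf 1_r$ is the indicator vector of the copies of $r$.

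These matrices have fixed sizes, and their entries are integer polynomials in $(n,\theta)$. So the condition "$\theta\in\Theta_n$ and $F_n(\theta)\ne\{\theta_e\}$" is first-order in $(n,\theta)$ over $\mathbb R$.

A semialgebraic subset of $\mathbb R^\ell$ has measure zero exactly when it contains no open ball, which is again a first-order condition. Effective quantifier elimination over $\mathbb R$ completes the proof. ∎

### A.7 Proof of Corollary 1

Let $P$ be an integer polynomial in nine unknowns. Apply Theorem 2 to
$$S=\{n\in\mathcal N: P(n_1-2,\dots,n_9-2)\ne0\}.$$
The edge is identified at every composition exactly when $P$ has no nonnegative integer zero. The polynomials that have such a zero form a recursively enumerable, undecidable set. Its complement is therefore not recursively enumerable. This proves both claims about the first question. Using $\mathcal N\setminus S$ proves the claim about the second.

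For the third question, let $P$ have eleven unknowns, and use
$$S=\{n\in\mathcal N:P(n_1-n_{12},\dots,n_{11}-n_{12})\ne0\}.$$
If $P$ has no integer zero, then $S=\mathcal N$. If it has one, then there are compositions outside $S$ with $\min_i n_i$ arbitrarily large.

For $k=1$, Theorem 3 computes a description of the identifying sizes by signs of univariate integer polynomials. These signs are constant beyond a computable bound on the roots, so all three questions reduce to finitely many evaluations. ∎
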